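# Short Proofs of Corrected α-Theorems for Secant Type Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give short proofs of Yakoubsohn's α-theorems for the Regula Falsi and secant methods, in a corrected form. Regula Falsi is handled by the contraction principle, and the secant method by a single comparison of consecutive divided differences. The theorems are false as printed, and we give counterexamples. They become true, with the same constants and rates, when the ball is closed and the invariant γ is replaced by an explicit number g ≥ γ. No such enlargement is needed in the case covered by the original argument. The γ-theorems follow from the same point estimate.

*Key Words:* Regula Falsi; secant method; α-theory; divided difference; contraction principle.

*Contents.* 0. Introduction and main results. 1. Chords of the universal function. 2. The point estimate. 3. RF-α-theorem. 4. S-α-theorem. 5. γ-theorems. 6. Counterexamples.

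## 0. INTRODUCTION AND MAIN RESULTS

Let $f:E\to F$ be an analytic map between real or complex Banach spaces. Its divided difference

$$[x,y]f=\int_0^1Df(y+\tau(x-y))\,d\tau$$

is symmetric in $x,y$ and satisfies $[x,y]f\,(x-y)=f(x)-f(y)$. Starting from $x_0,x_1$, the Regula Falsi and secant methods compute, for $k\ge1$,

$$x_{k+1}=x_k-([x_k,x_0]f)^{-1}f(x_k),\tag{RF}$$

$$x_{k+1}=x_k-([x_k,x_{k-1}]f)^{-1}f(x_k).\tag{S}$$

Smale [6] showed that data at one point can guarantee the convergence of Newton's method. Wang and Han [7] sharpened his criterion to $\alpha\le\alpha_0=(13-3\sqrt{17})/4$. Yakoubsohn [8] carried this theory over to (RF) and (S), using the invariant

$$\gamma(f,B,x)=\sup_{k\ge2}\left(\frac{\|B^{-1}D^kf(x)\|}{k!}\right)^{1/(k-1)}$$

attached to an invertible operator $B$. The Taylor series at $x$ represents $f$ in the open ball of radius $1/\gamma(f,B,x)$, and it is enough for $f$ to be defined there. We read $1/0$ as $+\infty$.

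In the α-theorems, $A=[x_1,x_0]f$ is assumed invertible, and

$$\beta_i=\|A^{-1}f(x_i)\|\quad(i=0,1),\qquad r=\beta_0-\beta_1,\qquad d=\|x_1-x_0\|.$$

Both methods give $x_2=x_0-A^{-1}f(x_0)=x_1-A^{-1}f(x_1)$. Hence $\beta_0,\beta_1,d$ are the sides of the triangle $x_0x_1x_2$, and $r\le d\le\beta_0+\beta_1$. For $g>0$ we put

$$b=\frac{1-2gr}{1-gr}\,\beta_0,\qquad t_1=\frac{bg+1-\sqrt{(bg)^2-6bg+1}}{4g},\qquad q=\frac{gt_1}{(1-gt_1)(1-2gt_1)},$$

and consider the hypothesis

$$0\le bg<3-2\sqrt2,\qquad 0\le r\le t_1.\tag{H}$$

Section 1 shows that $q<1$ under (H), and that

$$bg\le\alpha_0\quad\Longrightarrow\quad q\le\frac12\ \text{ and }\ t_1\le\frac{5-\sqrt{17}}{4g}.\tag{0.1}$$

**RF-α-Theorem 0.1.** *Let $\gamma_0=\gamma(f,A,x_0)$. Suppose that (H) holds for some $g>0$ with*

$$\frac1g\le\frac1{\gamma_0}-\max(0,\,d-2r).$$

*Then $f$ has a zero $\zeta$ with $\|\zeta-x_0\|\le t_1$, the sequence (RF) is well defined, and for $k\ge1$*

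$$\|x_{k+1}-x_k\|\le q^{k-1}b,\qquad\|x_k-\zeta\|\le q^{k-1}(t_1-r).$$

Let $i_0=i_1=1$ and $i_{k+1}=i_k+i_{k-1}$.

**S-α-Theorem 0.2.** *Let $Df(x_0)$ be invertible and $\gamma=\gamma(f,Df(x_0),x_0)$. Suppose that (H) holds for some $g>0$ with*

$$\frac1g\le\frac1\gamma-2(d-r).$$

*Then $f$ has a zero $\zeta$ with $\|\zeta-x_0\|\le t_1$, the sequence (S) is well defined, and for $k\ge1$*

$$\|x_{k+1}-x_k\|\le q^{i_k-1}b,\qquad\|x_k-\zeta\|\le q^{i_k-1}(t_1-r).$$

Theorems 0.1 and 0.2 of [8] assert these conclusions, with $1/2$ in place of $q$, under (H) and $bg\le\alpha_0$. They take $g=\gamma_0$ and $g=\gamma$ respectively, whatever the value of $d$. The first also assumes $\gamma_0dt_1\le r$.

*In that form both statements are false*, so a correction cannot be avoided. At the step $k=2$, the inductions of [8] use $\|x_1-x_0\|\le r$, which holds only when $d=r$. Our statements compare with the printed ones as follows.

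- When $d=r$, they give the printed constants and rates, by (0.1).
- For (S) nothing more is true of the printed statement. For *every* admissible triple $\beta_0,\beta_1,d$ with $d>r$, there is a map with no zero in the asserted ball (Subsection 6.1).
- For (RF) we obtain the printed statement in the larger range $d\le2r$, without the assumption $\gamma_0dt_1\le r$. Beyond this range, the location of the zero and both rates can fail (Subsection 6.2). Remark 3.1 gives a second correction, which keeps $g=\gamma_0$ for all $d$.
- The ball must be closed, whereas it is open in [8]. The function $h$ of Section 1, with $x_0=x_1=0$, has its first zero on the boundary.

The γ-theorems [8, Theorems 0.3–0.5] hold as intended. We only make explicit that $u,v<1$ and that the denominators are positive. Put

$$\phi(u,v)=1-u-2v+uv,\qquad\psi(u,v)=1-2u-2v+2uv.$$

**γ-Theorem 0.3.** *Let $f(\zeta)=0$, and let $B$ be $[\zeta,x_0]f$ or $Df(\zeta)$, assumed invertible. Suppose that $u=\gamma(f,B,\zeta)\|x_0-\zeta\|$ and $v=\gamma(f,B,\zeta)\|x_1-\zeta\|$ are less than $1$. Put $\rho=\phi(u,v)$ for the first choice of $B$ and $\rho=\psi(u,v)$ for the second, and suppose $\rho>0$.*

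(1) *If $2u\le\rho$, then (RF) is well defined and $\|x_k-\zeta\|\le2^{1-k}\|x_1-\zeta\|$ for $k\ge1$.*

(2) *If $B=Df(\zeta)$ and $2\max(u,v)\le\rho$, then (S) is well defined and $\|x_k-\zeta\|\le2^{1-i_k}\|x_1-\zeta\|$ for $k\ge1$.*

We do not revisit the applications to path following.

The proofs in [8] solve two scalar recurrences, derive several point estimates from double integrals, and run two majorant inductions. Here one geometric series gives all the point estimates. The Regula Falsi step turns out to be a contraction with the exact constant $q$, so it needs no majorant sequence. For the secant method, one operator inequality controls both the next inverse and the next residual, and one scalar inequality gives both rates.

Several ingredients are borrowed. Section 4 is still an argument by Kantorovich majorants [3], with the universal function of [7]. Sharp results of this kind under Lipschitz conditions are due to Potra [5]; see [1] for later work. The multiplicative rule in Lemma 1.1 appears along the two scalar sequences in [8, Section 1], and is an instance of the group law for the secant step studied by Northshield [4]. The contraction principle is applied to Newton's method in [2], with a smaller constant than $\alpha_0$. We know of no earlier correction of [8].

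**Normalization.** In Sections 1, 3 and 4 we replace $f$ by $x\mapsto gA^{-1}f(x_0+x/g)$. This multiplies lengths by $g$ and divides $\gamma_0$ and $\gamma$ by $g$. Thus

$$x_0=0,\qquad A=I,\qquad g=1,\qquad f(0)=-x_2.$$

We write $t=t_1$ and $[x,y]=[x,y]f$. If $b=0$, then $x_0=x_1$ is a zero and there is nothing to prove, so we assume $b>0$.

## 1. CHORDS OF THE UNIVERSAL FUNCTION

By (H), the function

$$h(s)=b-2s+\frac s{1-s}=\frac{2(t-s)(t'-s)}{1-s}$$

has two zeros $0<t<t'<1$. Comparing residues at $s=1$ gives $2(1-t)(1-t')=1$, so $(1-t)^2>1/2$. It follows that

$$p(u,v):=-[u,v]h=2-\frac1{(1-u)(1-v)}>0\qquad(0\le u,v\le t).$$

The function

$$w(s)=\frac{(t-s)(1-t')}{(t'-s)(1-t)}$$

decreases on $[0,t]$ from $w(0)=q<1$ to $0$. From $h(t)=0$ we get

$$b=\frac{t(1-2t)}{1-t},\qquad t-b=\frac{t^2}{1-t}\le\frac{t^2}{(1-t)^2}=qb.\tag{1.1}$$

The inequality $q\le1/2$ means $2t^2-5t+1\ge0$, that is, $t\le(5-\sqrt{17})/4$. Since $t$ increases with $b$, this is equivalent to $b\le\alpha_0$, which proves (0.1).

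**Lemma 1.1.** *For $u,v\in[0,t]$, let $z=u+h(u)/p(u,v)$ be the zero of the chord of $h$ at $u,v$. Then*

$$\max(u,v)\le z\le t,\qquad w(z)=w(u)w(v),\qquad t-z\le w(u)(t-v).$$

*Proof.* We have $z\ge u$, and $z\ge v$ by symmetry. Newton's interpolation formula reads

$$h(s)=p(u,v)(z-s)+\frac{(s-u)(s-v)}{(1-s)(1-u)(1-v)}.$$

At either zero $s\in\{t,t'\}$ it becomes

$$p(u,v)(s-z)=\frac{(s-u)(s-v)}{(1-s)(1-u)(1-v)}.\tag{1.2}$$

Hence $z\le t$. The quotient of the two equations (1.2) is

$$\frac{t-z}{t'-z}=w(u)\,\frac{t-v}{t'-v}.$$

This is the product rule. It also gives the last inequality, because $t'-z\le t'-v$. ∎

Put $c=p(0,r)=(1-2r)/(1-r)\le1$. As $b=c\beta_0$, the chord at $0,r$ vanishes at $\beta_0$. Lemma 1.1 and (1.2) give

$$b\le\beta_0\le t,\qquad t(t-r)=(1-2r)(1-t)(t-\beta_0).\tag{1.3}$$

Also $\beta_1\le b$, because $\beta_0-b=r\beta_0/(1-r)\le r$.

## 2. THE POINT ESTIMATE

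**Lemma 2.1.** *Suppose $\|D^kf(0)\|/k!\le K\kappa^{k-2}$ for all $k\ge2$. For $x,y,z$ of norm less than $1/\kappa$,*

$$\|[x,y]-[x,z]\|\le\frac{K\|y-z\|}{(1-\kappa\|x\|)(1-\kappa\|y\|)(1-\kappa\|z\|)}.$$

*Proof.* Let $C_k=D^kf(0)/k!$, a symmetric multilinear map. Integrating the series of $Df$ term by term gives $[x,y]=\sum_{i,j\ge0}C_{i+j+1}x^iy^j$. Factoring $y^j-z^j$, we obtain

$$[x,y]-[x,z]=\sum_{i,j,l\ge0}C_{i+j+l+2}\,x^iy^jz^l(y-z).$$

Take norms and sum the three geometric series. ∎

We shall also use the Neumann series in the following form. If $\|L^{-1}\|\le1/a$ and $\|L'-L\|\le a-a'$ with $a'>0$, then $L'$ is invertible and $\|L'^{-1}\|\le1/a'$.

## 3. RF-α-THEOREM

*Proof of Theorem 0.1.* The condition on $g$ says that $\gamma_0\le1$ and $1/\gamma_0-d\ge1-2r>0$. Let $M(x)=[x,0]$, so that $M(x_1)=I$. Lemma 2.1 with $K=\kappa=\gamma_0$ gives, for $\|x\|,\|y\|\le t$,

$$\|M(x)-I\|\le\frac{\|x-x_1\|}{(1-2r)(1-t)},\qquad\|M(x)-M(y)\|\le\frac{\|x-y\|}{(1-t)^2}.\tag{3.1}$$

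Let $X$ be the closed ball with center $x_2$ and radius $t-\beta_0$. For $x\in X$ we have $\|x\|\le t$ and $\|x-x_1\|\le t-r$. By (1.3), $\|M(x)-I\|\le1-\beta_0/t$. Therefore $M(x)$ is invertible and $\|M(x)^{-1}\|\le t/\beta_0$.

Since $f(x)=M(x)x-x_2$, the Regula Falsi step is

$$T(x)=x-M(x)^{-1}f(x)=M(x)^{-1}x_2.$$

For $x\in X$ and $y\in X\cup\{x_1\}$ we thus have $\|T(x)\|\le t$ and

$$T(x)-T(y)=M(y)^{-1}\bigl(M(y)-M(x)\bigr)T(x).$$

Taking $y=x_1$, we find

$$\|T(x)-x_2\|\le\frac{t\,\|x-x_1\|}{(1-2r)(1-t)}.$$

The right side is at most $t-\beta_0$ by (1.3), so $T(X)\subset X$. It is also at most $q\|x-x_1\|$, since $r\le t$. Taking $y\in X$, we find from (1.1) that

$$\|T(x)-T(y)\|\le\frac{t^2\,\|x-y\|}{\beta_0(1-t)^2}=\frac{qb}{\beta_0}\|x-y\|\le q\|x-y\|.$$

So $T$ maps $X\cup\{x_1\}$ into $X$ and is a $q$-contraction. Its fixed point $\zeta\in X$ is a zero of $f$, and

$$\|x_{k+1}-x_k\|\le q^{k-1}\beta_1\le q^{k-1}b,\qquad\|x_k-\zeta\|\le q^{k-1}\|x_1-\zeta\|\le q^{k-1}(t-r).\qquad∎$$

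*Remark 3.1.* Theorem 0.1 of [8] also becomes correct, for the closed ball, if one keeps $g=\gamma_0$ and all its hypotheses but redefines $b$ to be $\beta_0$. Indeed, (3.1) then holds with $d$ in place of $2r$. The hypothesis $dt\le r$ and (1.1) give

$$t(t-r)\le t^2(1-d)=(1-d)(1-t)(t-\beta_0),$$

which replaces (1.3). Finally $d\le2\beta_0\le2t$ replaces $r\le t$, and the proof is otherwise unchanged.

## 4. S-α-THEOREM

*Proof of Theorem 0.2.* The condition on $g$ gives $\gamma\le1$ and $1/\gamma-2d\ge1-2r>0$. Lemma 2.1, applied to $Df(0)^{-1}f$ at the points $0,x_1,0$, yields

$$\|Df(0)^{-1}-I\|\le\frac{\gamma d}{1-\gamma d}<1.$$

Hence $\|Df(0)\|\le(1-\gamma d)/(1-2\gamma d)$. The lemma therefore applies to $f$ with $\kappa=\gamma$ and $K=\gamma(1-\gamma d)/(1-2\gamma d)$, and

$$K=\frac12\Bigl(\gamma+\frac\gamma{1-2\gamma d}\Bigr)\le\frac12\Bigl(1+\frac1{1-2r}\Bigr)=\frac1c,\qquad\frac K{1-\gamma d}\le\frac1{1-2r}=\frac1{c(1-r)}.\tag{4.1}$$

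The second inequality lets us treat $x_1$ as though its norm were $r$. This is the point at which the original argument needs repair.

Let $(s_k)$ be the secant sequence of $h$ with $s_0=0$ and $s_1=r$. Then $s_2=\beta_0$, and $(s_k)$ is nondecreasing in $[0,t]$ by Lemma 1.1. Put $p_k=p(s_k,s_{k-1})$ and $L_k=c\,[x_k,x_{k-1}]$. We claim that for $k\ge1$

$$\|L_k^{-1}\|\le1/p_k,\qquad\|x_{k+1}-x_j\|\le s_{k+1}-s_j\quad(0\le j\le k).\tag{4.2}$$

For $k=1$ these are equalities. Let $k\ge2$, and assume (4.2) at all smaller indices. Then $\|x_j\|\le s_j$ for $j\le k$, $j\ne1$. Apply Lemma 2.1 to $x_{k-1},x_k,x_{k-2}$, using the second inequality in (4.1) if the index $1$ occurs and the first otherwise. This gives

$$\|L_k-L_{k-1}\|\le\frac{s_k-s_{k-2}}{(1-s_k)(1-s_{k-1})(1-s_{k-2})}=p_{k-1}-p_k.$$

Hence $L_k$ is invertible and $\|L_k^{-1}\|\le1/p_k$. The definitions of $x_k$ and $s_k$ give the parallel identities

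$$cf(x_k)=(L_k-L_{k-1})(x_k-x_{k-1}),\qquad h(s_k)=(p_{k-1}-p_k)(s_k-s_{k-1}).$$

So $c\|f(x_k)\|\le h(s_k)$, and $\|x_{k+1}-x_k\|\le h(s_k)/p_k=s_{k+1}-s_k$. The triangle inequality completes (4.2).

By Lemma 1.1, $w(s_k)\le q^{i_k}$ and $t-s_{k+1}\le q^{i_{k-1}}(t-s_k)$. Since $i_{k-1}=i_{k+1}-i_k$, it follows that

$$t-s_k\le q^{i_k-i_j}(t-s_j)\qquad(1\le j\le k).\tag{4.3}$$

In particular $s_k\to t$. By (4.2), $(x_k)$ converges to a point $\zeta$ with $\|x_k-\zeta\|\le t-s_k$ for all $k\ge0$. We have $f(\zeta)=0$ because $h(s_k)\to0$.

The case $j=1$ of (4.3) is the bound on $\|x_k-\zeta\|$. The case $j=2$, with (1.1) and $s_2\ge b$, gives for $k\ge2$

$$\|x_{k+1}-x_k\|\le t-s_k\le q^{i_k-2}(t-b)\le q^{i_k-1}b.$$

For $k=1$ the required bound is $\beta_1\le b$. ∎

## 5. γ-THEOREMS

*Proof of Theorem 0.3.* We may take $\zeta=0$ and $B=I$. Apply Lemma 2.1 with $K=\kappa=\gamma(f,B,\zeta)$. Let $u'=\kappa\|y\|<1$, $v'=\kappa\|x\|<1$ and $N=(1-u')(1-v')$. When $[x,y]$ is invertible, the step from $x$ with auxiliary point $y$ is

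$$x^+=[x,y]^{-1}\bigl([x,y]-[x,0]\bigr)x,\qquad\text{where }\ \|[x,y]-[x,0]\|\le u'/N.$$

If $B=[0,y]$, then $\|[x,y]-I\|\le v'/N$. If $B=[0,0]$, then $\|[x,y]-I\|\le u'/N+v'/(1-v')=1/N-1$. Accordingly, $x^+$ is defined and

$$\|x^+\|\le\frac{u'\|x\|}{\phi(u',v')}\qquad\text{or}\qquad\|x^+\|\le\frac{u'\|x\|}{\psi(u',v')},$$

as soon as the denominator is positive. Both $\phi$ and $\psi$ decrease in each variable on $[0,1)^2$, so (1) follows by induction with $y=x_0$.

For (2), put $\varepsilon_k=\kappa\|x_k\|/\rho$, so that $\varepsilon_0,\varepsilon_1\le1/2$. By induction, $\kappa\|x_k\|$ is at most $u$ for even $k$ and at most $v$ for odd $k$. Indeed, as $\psi$ is symmetric, these bounds keep the denominator at least $\rho$. This gives $\|x_{k+1}\|\le\varepsilon_{k-1}\|x_k\|$, hence $\varepsilon_{k+1}\le\varepsilon_k\varepsilon_{k-1}\le\varepsilon_{k-1}$. Therefore $\varepsilon_k\le2^{-i_k}$ and $\|x_k\|\le2^{1-i_k}\|x_1\|$. ∎

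## 6. COUNTEREXAMPLES

A cubic on $\mathbb R$ already contradicts [8, Theorem 0.2]. Take

$$f(x)=0.0915-x+x^2+x^3,\qquad x_0=0,\quad x_1=0.3.$$

Then $\gamma=1$, $x_2=0.15$, $r=0$ and $b=0.15<\alpha_0$. However,

$$|x_3-x_2|=\frac{0.032625}{0.3925}>0.083>\frac b2.$$

For the remaining examples, let $E=F=\mathbb R^2$ with the $\ell^1$ norm. Put $\chi(s)=s/(1-s)$ and $\Phi(s)=s\chi(s)$, and define

$$f(\xi,\eta)=\bigl(a-\lambda\xi+\nu\eta+2\Phi(\xi)-\Phi(\xi+\eta),\ -\eta\bigr).$$

For $k\ge2$, the map $D^kf(0)/k!$ sends every $k$-tuple of basis vectors to $(\pm1,0)$, so its norm is $1$. The zeros of $f$ are the points $(\xi,0)$ with $a-\lambda\xi+\Phi(\xi)=0$.

Given $0\le r<d\le2\beta_0-r$, put $m=(d+r)/2$, $x_0=0$ and $x_1=(m,d-m)$. Then $\|x_1\|=d$, and

$$A=\begin{pmatrix}-\lambda+2\chi(m)-\chi(d)&\nu-\chi(d)\\0&-1\end{pmatrix}.$$

We shall choose the parameters so that $x_2=(\beta_0,0)$. Then $\|x_2-x_1\|=\beta_0-r$, so the triangle has the prescribed sides.

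**6.1. The secant method.** Take any $\beta_0,r,d$ as above that satisfy (H) with $g=1$ and $b\le\alpha_0$. Choose

$$\lambda=1,\qquad\nu=0,\qquad a=\beta_0\bigl(1-2\chi(m)+\chi(d)\bigr).$$

Strict convexity of $\chi$ gives $a>\beta_0(1-\chi(r))=b$. Thus $A$ is invertible, $x_2=(\beta_0,0)$ and $\gamma=1$, and the hypotheses of [8, Theorem 0.2] hold. But

$$a-\xi+\Phi(\xi)=h(\xi)+a-b>0\qquad(\xi\le t_1).$$

So $f$ has no zero in the closed ball of radius $t_1$ about $x_0$.

**6.2. Regula Falsi.** Take $\beta_0=1/6$, $r=2/33$ and $d=3/11$, so that $m=1/6$. Choose $a=1/6$, $\lambda=41/40$ and $\nu=3/8$. Then $A=-I$, $x_2=(1/6,0)$, $\gamma_0=1$ and $b=29/186<\alpha_0$. Since $r<b\le t_1<2/9$, we have $dt_1\le r\le t_1$, and the hypotheses of [8, Theorem 0.1] hold.

The zeros of $f$ are given by $243\xi^2-143\xi+20=0$. The smaller one is

$$\xi_*=\frac{143-\sqrt{1009}}{486}=0.2288\ldots>\frac29>t_1.$$

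From $x_2$ on, (RF) stays on the first axis and iterates the map

$$\xi\mapsto\frac{1/6}{41/40-\chi(\xi)}.$$

The iterates increase strictly to $\xi_*$, where this map has derivative $6\chi(\xi_*)^2=0.528\ldots>1/2$. Hence both asserted rates fail for large $k$.

The poles of $f$ play no role in these examples. Replace $\Phi$ by a long partial sum of its series and $\chi(s)$ by $\Phi(s)/s$. Keep the formula for $a$ in 6.1, and take $\lambda=1+2\chi(m)-\chi(d)$ and $\nu=\chi(d)$ in 6.2. The data in the hypotheses do not change. The violations are strict inequalities, and they persist by $C^1$ convergence on compact sets. This gives polynomial counterexamples.

## REFERENCES

1. I. K. Argyros and S. Hilout, Weaker convergence conditions for the secant method, *Appl. Math.* **59** (2014), 265–284.
2. L. Blum, F. Cucker, M. Shub, and S. Smale, "Complexity and Real Computation," Springer-Verlag, New York, 1998.
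3. L. Kantorovitch and G. Akilov, "Analyse fonctionnelle," Vol. 2, Mir, Moscow, 1981.
4. S. Northshield, Associativity of the secant method, *Amer. Math. Monthly* **109** (2002), 246–257.
5. F. A. Potra, An application of the induction method of V. Pták to the study of regula falsi, *Apl. Mat.* **26** (1981), 111–120.
6. S. Smale, Newton's method estimates from data at one point, *in* "The Merging of Disciplines: New Directions in Pure, Applied, and Computational Mathematics," Springer-Verlag, New York, 1986.
7. X.-H. Wang and D.-F. Han, On dominating sequence method in the point estimate and Smale theorem, *Sci. China Ser. A* **33** (1990), 135–144.
8. J.-C. Yakoubsohn, Finding zeros of analytic functions: α theory for secant type methods, *J. Complexity* **15** (1999), 239–281.
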